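# Geodemographic Influence Maximization in Few Rounds of Aggregate Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large an audience can an advertiser reach if it sees only aggregate statistics about people's trips? Geodemographic influence maximization fits a Markov chain to one table of statistics and optimizes the reach that the chain predicts. We study the *true* reach, allow arbitrary statistics, and let the advertiser request them in $R$ rounds.

There are $n$ locations of equal cost, each trip visits at most $K$ of them, and $n$ is large compared with $K$ and $R$. The advertiser may request polynomially many averages over trips. Each answer may err, adversarially, by the sampling error of $n^s$ records. For $1<s<2$, we show that the best achievable fraction of the optimal reach is

$$(2+o(1))\,\sqrt R\;K^{-1/(2R)}$$

as this quantity tends to zero. The threshold for a constant fraction is therefore $(1+o(1))\ln K/\ln\ln K$ rounds. Our algorithm, Share-Sower, attains the bound using only weighted visit counts.

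For every fixed $s\ge 1$, we also show that a constant fraction requires $\Omega(\log\log K)$ rounds. The same lower bound holds for locally differentially private protocols with polynomially many users who each send one message.

## 1 INTRODUCTION

Choosing outdoor ad locations from known trajectories is a maximum coverage problem [22]. Zhang et al. [21] observed that advertisers rarely have such trajectories, because privacy rules and sparse sampling leave them with aggregates. They introduced *geodemographic influence maximization* (GIM), in which an audience moves among points of interest (POIs) according to transition probabilities estimated from these aggregates.

The guarantees of GIM concern the fitted model. Its premise is that aggregates suffice to reach the actual audience. This premise does not follow from those guarantees: the exact GIM optimum can have an arbitrarily small fraction of the best true reach (Section 3.2). One could request better statistics, or return to the data provider with new requests after seeing the answers. We ask what either remedy can achieve.

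We let the advertiser request the average of any bounded function of a trip, accurate up to the sampling error of $N$ records. Our main result concerns $N=n^s$ with $1<s<2$. Such data resolve the traffic of a typical POI, but not of a typical pair of POIs. Both data sets in [21] are of this scale, with about $n^{1.5}$ recorded moves. For unit costs and large $n$, we prove the following.

- **A sharp trade-off.** Let $\gamma=\sqrt R\,K^{-1/(2R)}$. For $1<s<2$, the optimal approximation ratio in $R$ rounds is $2\gamma\pm O(\gamma^2)$, with an absolute implied constant. As $K$ grows, one round yields about $2K^{-1/2}$ and two rounds yield about $2\sqrt2\,K^{-1/4}$. A constant ratio becomes possible at $(1+o(1))\ln K/\ln\ln K$ rounds.
- **A simple optimal algorithm.** Share-Sower attains this ratio with nearly linearly many weighted visit counts per round. In this range of $s$, no other choice of statistics improves even the leading constant.
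- **Accuracy cannot replace interaction.** For any fixed $s\ge1$, a constant ratio requires $\Omega(\log\log K)$ rounds. This bound transfers to local differential privacy.

The results are asymptotic in $K$. They say little about single outings of five moves. They matter when one person's record contains many POIs, as it does when reach counts distinct people over a campaign.

## 2 RELATED WORK

When trips are known, the greedy algorithm gives a $1-1/e$ approximation for **maximum coverage**, which is optimal unless P = NP [9]. GIM [21], like earlier work on intercepting probabilistic flows [4], takes a Markov model as ground truth. Our lower bounds concern missing information and hold for unlimited computation.

Other works restrict access to the objective. Linial and Nisan [17] study how well small intersections determine the size of a union. Downie et al. [7] study submodular maximization from values on small sets. In both cases the available information is fixed in advance.

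The **adaptive complexity** of submodular maximization counts rounds of value queries. A constant ratio requires $\Omega(\log n/\log\log n)$ rounds for general monotone submodular functions [3], and $O_\varepsilon(\log n)$ rounds give $1-1/e-\varepsilon$ [2, 8]. That lower bound does not apply here, since our objective must be a coverage function and our queries can inspect whole trips. Our round bounds depend on $K$ alone. Trade-offs between rounds and approximation are also known when sets are spread over machines [1], and for local graph algorithms [16]. Those models limit communication rather than statistical accuracy.

Our model is the **statistical query** model [15], with a tolerance of the kind introduced in [10]. It is closely tied to local privacy [14]. One-round lower bounds are known for learning and convex optimization [5, 6], and Dagan and Feldman [5] raise the question of multi-round bounds for those tasks. Round hierarchies are known for pointer chasing [13]. We know of no earlier multi-round lower bound for maximum coverage in these models.

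We borrow several ideas. Share-Sower is a capped variant of proportional response dynamics [20], and it mixes two Lagrangian solutions as in [12]. Nested hidden layers appear in [3]. Hiding a planted structure by matching low-order marginals is the method of [5, 11]. Our use of polynomial inequalities follows [17, 18].

| Symbol | Description |
|---|---|
| $V$, $n$ | The set of POIs and its size |
| $L$ | The number of POIs that may be selected |
| $K$ | The maximum number of POIs in a trip |
| $\mu$ | The population, a distribution over trips |
| $F(S)$ | The true influence of a POI set $S$ |
| $R$, $N$ | The number of rounds and the accuracy |
| $\gamma$ | $\sqrt R\,K^{-1/(2R)}$ |

Table 1: Notation

## 3 PRELIMINARY

This section defines the model, states the main theorems, and shows why a fitted Markov chain is not enough.

### 3.1 Problem Definition

A *trip* $p$ is a nonempty sequence of at most $K$ POIs. A *population* $\mu$ is a probability distribution over trips. The *true influence* of $S\subseteq V$ is
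$$F(S)=\Pr_{p\sim\mu}[p\text{ visits }S].$$
Given an integer budget $1\le L\le n$, let $\mathrm{OPT}=\max_{|S|\le L}F(S)$. A uniformly random set of size $L$ shows that $\mathrm{OPT}\ge L/n$.

For $x\in\mathbb R_{\ge0}^V$, we write $|x|=\sum_v x_v$, and $x(p)$ for the sum of $x_v$ over the distinct POIs of $p$.

**Definition 3.1. (Aggregate statistic)** A query is a function $\phi$ from trips to $[0,1]$. Let $\mu(\phi)=\mathbb E_{p\sim\mu}\,\phi(p)$. An answer is *valid at accuracy $N$* if it differs from $\mu(\phi)$ by at most
$$\frac1N+\sqrt{\frac{\mu(\phi)}{N}}.$$

An *$R$-round algorithm* submits $R$ batches of queries, each of which may depend on earlier answers. It then returns a set $A$ of at most $L$ POIs. It may be randomized. The start counts and point-to-point counts of GIM form one such batch.

Fix $K$, $R$ and $s$, and consider $R$-round algorithms that make $n^{O(1)}$ queries at accuracy $N=n^s$. Such an algorithm *has ratio $\rho$* if, for all sufficiently large $n$, it satisfies $\mathbb E\,F(A)\ge\rho\cdot\mathrm{OPT}$ for every budget, every population and every valid way of answering. Let $\rho^*(K,R,s)$ be the supremum of achievable ratios.

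**Theorem 3.2.** *Let $1<s<2$ and $\gamma=\sqrt R\,K^{-1/(2R)}$. If $\gamma\le1/20$, then*
$$2\gamma-20\gamma^2\;\le\;\rho^*(K,R,s)\;\le\;2\gamma+2\gamma^3 .$$
*If $\gamma>1/20$, then $\rho^*(K,R,s)\ge1/20$.*

Fix $\varepsilon\in(0,1)$ and let $K\to\infty$. If $R\le(1-\varepsilon)\ln K/\ln\ln K$, then $\gamma\to0$, so the ratio vanishes. If $R\ge(1+\varepsilon)\ln K/\ln\ln K$, then $\gamma\to\infty$, so the ratio is eventually at least $1/20$.

**Theorem 3.3.** *For every $s\ge1$,*
$$\rho^*(K,R,s)\le 32R\cdot K^{-(10s)^{-R}}.$$
*Hence, for fixed $s$, a constant ratio requires $R=\Omega(\log\log K)$.*

### 3.2 The Markov Surrogate

GIM takes the probability of moving from $u$ to $v$ to be the fraction of departures from $u$ that go to $v$. Each spectator keeps its recorded start and number of moves.

**Proposition 3.4.** *Even with exact counts, $K=4$ and $L=1$, the true influence of the GIM optimum can be an arbitrarily small fraction of $\mathrm{OPT}$.*

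*Proof.* For $i=1,\dots,5$, take $T$ trips $(a_i,h_i,b_i,c_i)$, $T$ trips $(a'_i,h_i,e_i)$, and one trip $(e_i,z)$. The fitted chain moves from $h_i$ to $e_i$ with probability $1/2$, and from $e_i$ to $z$ with probability $1$. It predicts $5T/2+5$ spectators at $z$ and at most $2T+1$ at any other POI, so GIM selects $z$. In fact $z$ is on $5$ trips, while $h_1$ is on $2T$. □

## 4 OVERVIEW

Heavy traffic on a set of POIs has two possible explanations. Many people may each visit one of the POIs, or a few people may each visit many of them. One round of statistics may fail to tell which holds.

Section 5 presents Share-Sower, which gains in either case. Each trip holds one unit of money and offers it to its POIs, and the POIs set their stakes from these offers. Money that is collected certifies reach directly. For the trips that keep their money, a telescoping product shows that the stakes give a typical trip of the optimum a chance of about $\gamma$ of being reached. The two contributions add up to $2\gamma\cdot\mathrm{OPT}$.

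Section 6 proves the matching bound. We arrange the POIs in hidden layers so that each round exposes only one more layer. The optimum is the deepest layer, which is still hidden after $R$ rounds.

Section 7 treats higher accuracy, where correlations among several POIs become visible. We cancel these correlations with a small population of very long trips.

## 5 SHARE-SOWER

Throughout this section, $\theta=\min\{\gamma,1/20\}$. Thus $\theta^2\le RK^{-1/R}$.

### 5.1 Offers and Stakes

Fix a *price* $\tau>0$. Every POI starts with stake $x^0_v=1$, and every trip starts with balance $b^1(p)=1$. In round $j$, trip $p$ offers each of its POIs the amount
$$o^j(v,p)=b^j(p)\,\frac{x^{j-1}_v}{x^{j-1}(p)} .$$
A POI that sets stake $x$ accepts at most $2x$ from each trip. Its revenue per unit of stake is therefore
$$G^j_v(x)=\sum_{p\ni v}\mu(p)\min\Big\{\frac{o^j(v,p)}{x},\,2\Big\}.$$
It chooses $x^j_v>0$ so that this revenue is close to $\tau$. The balances then become
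$$b^{j+1}(p)=b^j(p)-\sum_{v\in p}\min\{o^j(v,p),\,2x^j_v\}\;\ge\;0 .$$

Offers and balances are functions of the trip and of earlier stakes. Hence $G^j_v(x)/2$ is the value of a single query in round $j$. Let $\hat G^j_v(x)$ be twice its answer.

We use two geometric grids:

- The *price grid* starts at $\tau_0=\theta/n$, has ratio $1+\theta$, and ends at its first value that is at least $3$.
- The *stake grid* starts at $x_{\min}=\theta^2/(nR)$, has ratio $1+\theta/3$, and ends at its first value that is at least $2/\tau_0$.

Algorithm 1: Share-Sower($V,L,K,R$)

```
1  Function Stakes(τ)
2      x^0_v ← 1 for all v ∈ V;
3      for j = 1 to R do
4          query Ĝ^j_v(x) for all v ∈ V and all grid stakes x;
5          x^j_v ← the smallest grid stake x with Ĝ^j_v(x) ≤ τ;
6      return y^τ = (x^1 + ... + x^R)/θ
7  run Stakes(τ) for all grid prices τ in parallel;
8  L′ ← L(1+2θ)/(1−3θ);
9  if |y^{τ0}| ≤ L′ then y ← y^{τ0};
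10 else
11     find consecutive prices τ < τ′ with |y^τ| > L′ ≥ |y^{τ′}|;
12     find α ∈ [0,1] with ατ(|y^τ|−L′) = (1−α)τ′(L′−|y^{τ′}|);
13     y ← α y^τ + (1−α) y^{τ′};
14 return L independent draws from the distribution y/|y|
```

**Lemma 5.1.** *If $N\ge27n/\theta^3$, then Lines 5 and 11 always succeed. Moreover, $G^j_v(x^j_v)\le(1+\theta)\tau$, and $G^j_v(x^j_v)\ge(1-\theta)\tau$ unless $x^j_v=x_{\min}$.*

*Proof.* Put $\epsilon=\theta/3$ and drop the indices. Since $N\ge3/(\epsilon^2\tau)$,
$$|\hat G-G|\le\frac2N+\sqrt{\frac{2G}N}\le\epsilon G+\frac{3}{\epsilon N}\le\epsilon(G+\tau).$$
At the largest grid stake, $G(x)\le1/x\le\tau/2$, so $\hat G(x)\le\tau$. Thus Line 5 succeeds.

The chosen stake $x$ has $G(x)\le\tau\frac{1+\epsilon}{1-\epsilon}\le(1+\theta)\tau$. If $x>x_{\min}$, then the preceding stake was rejected, so
$$G(x)\ge\frac{G(x/(1+\epsilon))}{1+\epsilon}\ge\tau\frac{1-\epsilon}{(1+\epsilon)^2}\ge(1-\theta)\tau .$$

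Finally, $G\le2$ always holds. For $\tau\ge3$, every stake is therefore $x_{\min}$, and $|y^\tau|=\theta\le L'$. Thus Line 11 succeeds. □

### 5.2 The Reach of the Stakes

Let $h(z)=1-e^{-z}$ and $H(y)=\sum_p\mu(p)\,h(y(p))$. The function $H$ is concave.

**Lemma 5.2.** *If $N\ge27n/\theta^3$, then for every grid price $\tau$,*
$$H(y^\tau)\ge(1-3\theta)\,\theta\,\Big[\,2\,\mathrm{OPT}+(1-3\theta)\,\tau\,\big(|y^\tau|-L'\big)\Big].$$

*Proof.* Write $y=y^\tau$.

**Money collected.** Let $a(p)=1-b^{R+1}(p)$ be the total that $p$ pays, and let $\bar a=\sum_p\mu(p)a(p)$. Each payment is at most $2x^j_v$, so
$$a(p)\le\min\{1,\,2\theta y(p)\}.\tag{1}$$
The stakes equal to $x_{\min}$ sum to at most $\theta^2$. By Lemma 5.1,
$$\bar a=\sum_{j,v}x^j_v\,G^j_v(x^j_v)\ge(1-\theta)\,\tau\theta\,(|y|-\theta).\tag{2}$$

**Trips of the optimum.** Let $S$ be an optimal set. Assign each trip that visits $S$ to one of its POIs in $S$. For $v\in S$, define
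$$q_1=\frac{x^R_v}{Kx^1_v},\qquad q_j=\frac{x^{j-1}_v}{x^j_v}\quad(2\le j\le R).$$
The product of these numbers is $1/K$. By the AM–GM inequality, $\sum_jq_j\ge RK^{-1/R}\ge\theta^2$. Put $w_j=q_j/\sum_iq_i$. These weights depend on $v$ but not on the trip.

Let $p$ be assigned to $v$, and put $r_j=o^j(v,p)/x^j_v$. Define $z_1=x^R(p)$ and $z_j=x^{j-1}(p)$ for $j\ge2$, so that $\sum_jz_j=\theta y(p)$.

For $j\ge2$, we have $r_jz_j=b^j(p)\,q_j$. For $j=1$, the bounds $o^1(v,p)\ge1/K$ and $z_1\ge x_v^R$ give $r_1z_1\ge q_1$. In all cases, $r_jz_j\ge(1-a(p))\,q_j$. It follows that
$$z_j\ge q_j\,\big(2-2a(p)-\min\{r_j,2\}\big)_+ ,$$
where $(\cdot)_+$ denotes the positive part. Indeed, the right side vanishes if $r_j\ge2$. It also vanishes if $r_j=0$, since then $a(p)=1$. Otherwise, apply $c/r\ge2\sqrt c-r\ge2c-r$ with $c=1-a(p)$.

Define
$$\xi(p)=\sum_jw_j\big(2-2a(p)-\min\{r_j,2\}\big)_+\in[0,2],$$
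and put $\xi(p)=0$ for trips that miss $S$. Summing the bounds on $z_j$ gives $\theta y(p)\ge\theta^2\xi(p)$. Hence
$$\theta\xi(p)\le\min\{y(p),\,2\theta\}.\tag{3}$$
Over the trips assigned to $v$, the sum of $\mu(p)\min\{r_j,2\}$ is at most $G^j_v(x^j_v)\le(1+\theta)\tau$. Therefore
$$\sum_p\mu(p)\xi(p)\ge2\,\mathrm{OPT}-2\bar a-(1+\theta)\tau L.\tag{4}$$

**Adding the two gains.** For all $z\ge0$,
$$h(z)\ge\frac{1-\theta}{1+2\theta}\,\big(\min\{1,2\theta z\}+\min\{z,2\theta\}\big).\tag{5}$$
Since $h$ is concave and increasing, it suffices to check $z=0$ and the two breakpoints of the right side. At the breakpoints, $h(2\theta)\ge2\theta(1-\theta)$ and $h(1/(2\theta))\ge1-\theta$, as required.

The factor in (5) is at least $1-3\theta$. Combining (1)–(5) and using $L\ge1$, we obtain
$$\begin{aligned}
\frac{H(y)}{1-3\theta}&\ge\bar a+\theta\sum_p\mu(p)\xi(p)\\
&\ge2\theta\,\mathrm{OPT}+(1-2\theta)\,\bar a-\theta(1+\theta)\tau L\\
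&\ge2\theta\,\mathrm{OPT}+\theta\tau\big[(1-3\theta)|y|-(1+2\theta)L\big].
\end{aligned}$$
This is the claim, by the definition of $L'$. □

### 5.3 Analysis of Share-Sower

**Theorem 5.3.** *If $N\ge27n/\theta^3$, then Share-Sower achieves $\mathbb E\,F(A)\ge(2\theta-20\theta^2)\,\mathrm{OPT}$. It uses $R$ rounds, each with $O(n\theta^{-2}\log^2(nR/\theta))$ queries.*

*Proof.* Suppose that $y$ is set in Line 9. Since $\tau_0L\le\theta\,\mathrm{OPT}$, Lemma 5.2 gives
$$H(y)\ge2\theta(1-3\theta)(1-\theta)\,\mathrm{OPT}.$$

Suppose instead that $y$ is set in Line 13. The choice of $\alpha$ cancels the price terms in Lemma 5.2, so concavity gives $H(y)\ge2\theta(1-3\theta)\,\mathrm{OPT}$. Also,
$$|y|-L'=(1-\alpha)\,(L'-|y^{\tau'}|)\,(\tau'/\tau-1)\le\theta L'.$$

In both cases $|y|\le(1+\theta)L'$, so $L/|y|\ge1-6\theta$. Line 14 reaches a trip $p$ with probability
$$1-\Big(1-\frac{y(p)}{|y|}\Big)^L\ge h\big((1-6\theta)\,y(p)\big)\ge(1-6\theta)\,h(y(p)).$$
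Hence $\mathbb E\,F(A)\ge2\theta(1-10\theta)\,\mathrm{OPT}$. The number of queries per round is $n$ times the product of the two grid sizes. □

For $s>1$, the condition on $N$ holds for large $n$. This proves both lower bounds on $\rho^*$ in Theorem 3.2.

## 6 LAYERED POPULATIONS

We now give each POI a hidden *depth* in $\{0,\dots,R+1\}$, and describe a population by the depths along its trips.

### 6.1 Blueprints

A *blueprint* consists of the following data.

- Integers $K_0\ge K_1\ge\dots\ge K_R=1$.
- Positive weights $u_0,\dots,u_R$ and $u_{R+1}=1$. They define a distribution $\pi(i)\propto u_i$ on depths.
- A measure $\lambda=\lambda^*+\lambda'$ on depth vectors of length $K_0$.

The *target part* $\lambda^*$ has mass one. It is a uniformly random permutation of the vector that has $K_i-K_{i+1}$ entries equal to $i$ for each $0\le i<R$, and one entry equal to $R+1$. The *decoy part* $\lambda'$ is any finite nonnegative measure.

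For a depth vector $d$, let $d\wedge t$ be its coordinatewise minimum with $t$. For a measure $\nu$ on depth vectors, let $\nu^{[t]}$ be the result of redrawing every entry that is at least $t$, independently, from $\pi(\cdot\mid\ge t)$.

**Definition 6.1. (Blindness)** A blueprint is *$r$-blind* if, for every $1\le t\le R$ and every set $J$ of at most $r$ coordinates, the pair $(d\wedge(t-1),\,d_J)$ has the same law under $\lambda$ and under $\lambda^{[t]}$.

Informally, an observer who knows the first $t-1$ levels, and who inspects $r$ POIs of a trip in full, learns nothing beyond level $t$.

**Theorem 6.2.** *Suppose that an $r$-blind blueprint has $K_0\le K$ and decoy mass $M$. Then, for every $0<s<r+1$,*
$$\rho^*(K,R,s)\le M+\max_{0\le i\le R}\frac{K_i}{u_i}.$$

*Proof.* See Appendix A.2. □

### 6.2 A Tight Blueprint

**Theorem 6.3.** *For $0<s<2$, we have $\rho^*(K,R,s)\le2\sqrt{R/\lfloor K^{1/R}\rfloor}$.*

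*Proof.* Let $B=\lfloor K^{1/R}\rfloor$, $K_i=B^{R-i}$ and $m=1/\sqrt{RB}$.

For $1\le j\le R+1$, a vector of *type $j$* has $K_i-K_{i+1}$ entries equal to $i$ for each $0\le i\le j-2$, and $K_{j-1}$ entries equal to $j$. The entries are in uniformly random order. Type $R+1$ is the target part. The decoy part gives mass $m$ to each of the types $1,\dots,R$.

For $i\ge1$, let $u_i$ be the integral under $\lambda$ of the number of entries equal to $i$. Then $u_{R+1}=1$, and $u_i\ge mK_{i-1}=mBK_i$ for $1\le i\le R$. Set $u_0=mBK_0$.

We check that this blueprint is 1-blind. Fix $t$. Types $j<t$ have no entry that is at least $t$, so redrawing does not affect them.

All types $j\ge t$ induce the same law of $d\wedge(t-1)$. Given this pattern, the $K_{t-1}$ entries that are at least $t-1$ are exchangeable. A value $i\ge t$ occurs only in these types. So, for a fixed pattern and a fixed one of these entries, the mass of the value $i\ge t$ is proportional to $u_i$. This is exactly the law from which the entry is redrawn, which proves blindness.

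Theorem 6.2 now gives $\rho^*\le Rm+1/(mB)=2\sqrt{R/B}$. □

Since $K^{1/R}=R/\gamma^2\ge1/\gamma^2$, we have $B\ge(1-\gamma^2)K^{1/R}$. For $\gamma\le1/20$, the bound is therefore at most $2\gamma/\sqrt{1-\gamma^2}\le2\gamma+2\gamma^3$. This completes the proof of Theorem 3.2.

## 7 ARBITRARY POLYNOMIAL ACCURACY

The blueprint of Section 6.2 hides layers from visit counts only. Pairs of POIs in the same layer travel together unusually often, and sufficiently accurate statistics detect this. We now build blueprints that are $r$-blind for any given $r$.

### 7.1 Masking

To *pad* a vector to length $\ell$ with a symbol, append copies of that symbol and then permute all entries uniformly at random.

**Lemma 7.1.** *Let $0<\beta<1$, $\beta_*=\min\{\beta,1-\beta\}$ and $0<m\le1$. Let $\nu$ be a measure of mass at most $2$ on $\{0,1\}^{\ell'}$. Let $\bar\nu$ be its padding with the symbol $\bot$ to a length*
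$$\ell\ge256\,r^2\,\ell'\,m^{-2}\,(18\ell'/\beta_*^2)^r .$$
*Then there is a measure $\eta$ of mass $m$ on $\{\bot,0,1\}^\ell$ with the following property. The marginal of $\bar\nu+\eta$ on any $r$ coordinates is unchanged when all entries other than $\bot$ are redrawn as independent Bernoulli$(\beta)$ bits.*

*Proof.* See Appendix A.3. □

### 7.2 Proof of Theorem 3.3

Let $r=\lfloor s\rfloor$ and $B=\lfloor K^{(10r)^{-R}}\rfloor$. If $B<32R$, the claimed bound exceeds $1$. So assume that $B\ge32R$. Set
$$m=1/B,\qquad K_j=B^{(10r)^{R-j}-1},\qquad u_j=BK_j\qquad(0\le j\le R).$$
Then $K_R=1$, $K_0\le K$, and $K_j=(BK_{j+1})^{10r}/B$.

**Construction.** We define measures $\lambda_j$ on $\{j,\dots,R+1\}^{K_j}$ for $j=R,\dots,0$. Let $\lambda_R$ be the unit mass on the vector $(R+1)$.

Given $\lambda_{j+1}$, pad it to length $K_j$ with the depth $j$. Encode depth $j$ as $\bot$, depth $j+1$ as $0$, and all larger depths as $1$. Apply Lemma 7.1 with $\ell'=K_{j+1}$, $\ell=K_j$ and $\beta=\pi(\ge j+2)/\pi(\ge j+1)$.

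Decode the resulting measure by replacing each $\bot$ with $j$, each $0$ with $j+1$, and each $1$ with an independent draw from $\pi(\cdot\mid\ge j+2)$. Call the decoded measure $\eta_j$. Let $\lambda_j$ be the padded $\lambda_{j+1}$ plus $\eta_j$.

The hypotheses of the lemma hold. The mass of $\lambda_{j+1}$ is at most $1+Rm\le2$. Also $\beta_*\ge1/\sum_{i>j}u_i\ge1/(B^2\ell')$. Since $B\ge32$, we have $256r^2\le B^{r+1}$ and $18^r\le B^r$. The required length is thus at most $(\ell')^{3r+1}B^{6r+3}\le K_j$.

The measure $\lambda=\lambda_0$ is a blueprint with decoy mass $Rm$.

**Blindness.** Write $\approx$ for agreement on every set of at most $r$ coordinates. We claim that
$$\lambda_j\approx\lambda_j^{[j+1]}.\tag{6}$$
For $j=R$, redrawing changes nothing. Assume (6) for $j+1$. The measure $\eta_j$ is invariant under redrawing at level $j+2$, so $\lambda_j\approx\lambda_j^{[j+2]}$.

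Now $\lambda_j^{[j+2]}$ is obtained by encoding $\lambda_j$ and then decoding it. The measure $\lambda_j^{[j+1]}$ is obtained in the same way, with the bits redrawn in between. Decoding acts on each coordinate separately, so Lemma 7.1 gives $\lambda_j^{[j+2]}\approx\lambda_j^{[j+1]}$. This proves (6).

Fix $1\le t\le R$. The measure $\lambda$ is the sum of a padded copy of $\lambda_{t-1}$ and padded copies of $\eta_j$ for $j\le t-2$. The latter are invariant under redrawing at level $t$. In the former, $d\wedge(t-1)$ shows only the padding, which is independent of the remaining entries. Hence (6) with $j=t-1$ gives the condition of Definition 6.1.

By Theorem 6.2,
$$\rho^*\le\frac{R+1}{B}\le32R\cdot K^{-(10s)^{-R}}.\qquad\square$$

### 7.3 Local Privacy

In an $\varepsilon$-locally private protocol, each user holds an independent trip $p\sim\mu$. The user sends one message $z\sim Q(\cdot\mid p)$, where $Q(z\mid p)\le e^\varepsilon Q(z\mid p')$ for all $p,p',z$. Users are contacted in $R$ rounds, and a user's randomizer $Q$ may depend on messages from earlier rounds.

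**Corollary 7.2.** *Fix $\varepsilon>0$ and $s\ge1$. If such a protocol has at most $n^s$ users, then its ratio is at most $32R\cdot K^{-(20s+20)^{-R}}$.*

*Proof.* We use the rejection sampling simulation of [14]. Fix a trip $p_0$. For each user in the current round, draw $n$ candidate messages $z\sim Q(\cdot\mid p_0)$. For each candidate, query
$$\phi_z(p)=\frac{Q(z\mid p)}{e^\varepsilon Q(z\mid p_0)}\in[e^{-2\varepsilon},1]$$
at accuracy $N=n^{2s+2}$. Accept each candidate with probability equal to its answer, clipped to $[0,1]$, and use the first accepted candidate as the message.

With exact answers, this message has the correct law. The expected number of trials is at most $e^{2\varepsilon}$, and all $n$ trials fail with probability $e^{-\Omega(n)}$. Valid answers err by at most $2n^{-s-1}$, so they change a user's message with probability $O(n^{-s-1})$.

The output distribution therefore changes by $o(1)$ in total variation. Since $F(A)\le\mathrm{OPT}$, the ratio changes by $o(1)$. Now apply Theorem 3.3. □

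## 8 CONCLUSIONS

We studied how much true reach can be obtained from aggregate statistics when POIs have equal costs. At accuracy $n^s$ with $1<s<2$, the optimal ratio in $R$ rounds is asymptotically $2\sqrt R\,K^{-1/(2R)}$ whenever this quantity is small, and Share-Sower attains it. At no fixed polynomial accuracy does a bounded number of rounds give a ratio independent of $K$. A guarantee of that kind for a one-table method such as GIM must therefore rest on an assumption about how people move.

For $s\ge2$, our bounds do not match. The number of rounds needed for a constant ratio lies between $\Omega(\log\log K)$ and $O(\log K/\log\log K)$, and we leave its exact order open.

## A APPENDIX

### A.1 Two Standard Inequalities

**Hypercontractivity** [19, Chapter 10]. Consider independent, identically distributed random variables on a finite set, each of whose atoms has probability at least $\beta$. Let $X$ be a sum of functions that each depend on at most $k$ of these variables. Then, for $q\ge2$,
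$$\|X\|_q\le\big(\sqrt{q-1}\;\beta^{1/q-1/2}\big)^k\,\|X\|_2 .$$

**Markov's inequality for polynomials** (see [18]). A real polynomial $P$ of degree at most $k$ satisfies
$$\max_{[0,\ell]}|P'|\le\frac{2k^2}{\ell}\max_{[0,\ell]}|P| .$$

### A.2 Proof of Theorem 6.2

Fix $\delta>0$ and add $\delta\,\pi^{\otimes K_0}$ to the decoy part. This preserves blindness. Below, implied constants may depend on the blueprint and on $\delta$, but not on $n$ or on the query.

**The population.** Let $n=gK_0$, and divide $V$ into $K_0$ pools of size $g$. Our trips have $K_0$ POIs, with the $i$-th POI taken from the $i$-th pool. Let $\mathcal U$ be the uniform distribution on such trips. Give every POI an independent depth $D(v)\sim\pi$, and write $D(p)$ for the depth vector of $p$.

Let $f$ and $f_t$ be the densities of $\lambda$ and $\lambda^{[t]}$ with respect to $\pi^{\otimes K_0}$. Then $f_t=\mathbb E_\pi[f\mid d\wedge t]$, and both densities lie in $[\delta,\max f]$. Define measures on trips by
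$$\tilde\mu(p)=\mathcal U(p)\,f(D(p)),\qquad\tilde\mu_t(p)=\mathcal U(p)\,f_t(D(p)).$$
Let $\mu$ and $\mu_t$ be their normalizations. The population is $\mu$, and the budget is $L=\lfloor n\,\pi(R+1)\rfloor$.

The *ideal answer* to a query $\phi$ in round $t$ is $\mu_t(\phi)$. It depends on the depths only through $D\wedge t$. The oracle gives the ideal answer when it is valid, and otherwise gives $\mu(\phi)$.

**Ideal answers are valid with high probability.** Condition on $D\wedge(t-1)$ and fix $\phi$. The undetermined depths are independent, with law $\pi(\cdot\mid\ge t-1)$. Put $e=f-f_t$ and
$$\Delta(\phi)=\tilde\mu(\phi)-\tilde\mu_t(\phi)=\sum_p\mathcal U(p)\,\phi(p)\,e(D(p)).$$
Blindness says that $\mathbb E_\pi[e\mid d\wedge(t-1),\,d_J]=0$ whenever $|J|\le r$.

Suppose that $p$ and $p'$ share at most $r$ POIs. Given the shared depths, $e(D(p))$ and $e(D(p'))$ are independent and have mean zero. For a fixed $p$, the trips that share more than $r$ POIs with it have $\mathcal U$-measure at most $2^{K_0}g^{-(r+1)}$. Since $e$ is bounded and $\phi\le1$,
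$$\mathbb E\,\Delta(\phi)^2=O\big(\mathcal U(\phi)\,n^{-(r+1)}\big).$$

Let $\zeta=(r+1-s)/4>0$. Each term of $\Delta(\phi)$ depends on at most $K_0$ depths. By hypercontractivity, for every fixed $q\ge2$, with probability $1-O_q(n^{-\zeta q})$ we have
$$|\Delta(\phi)|\le n^{\zeta-(r+1)/2}\sqrt{\mathcal U(\phi)}=n^{-\zeta}\sqrt{\mathcal U(\phi)/N}.$$

Suppose that this bound holds for $\phi$ and for the constant function $1$. We have $\mathcal U(\phi)=O(\mu(\phi))$ and $\tilde\mu_t(1)\ge\delta$. Hence
$$|\mu(\phi)-\mu_t(\phi)|\le\frac{|\Delta(\phi)|+\mu(\phi)\,|\Delta(1)|}{\tilde\mu_t(1)}=O(n^{-\zeta})\sqrt{\mu(\phi)/N},$$
and the ideal answer is valid for large $n$.

Now fix the algorithm's coins and consider the *ideal run*, in which it always receives ideal answers. Its queries in round $t$ are determined by $D\wedge(t-1)$, so the bound above applies to each of them. There are polynomially many queries, and we may take $q$ as large as needed. With probability $1-o(1)$, all ideal answers are valid, and the actual run equals the ideal run. The output $A$ of the ideal run is determined by $D\wedge R$.

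**The ideal output has small reach.** Split $\tilde\mu=\tilde\mu^*+\tilde\mu'$ into its target and decoy parts. Let $c_i$ be the number of entries equal to $i$ in the target vector. Thus $c_i\le K_i$ for $i<R$, while $c_R=0$ and $c_{R+1}=1$.

With probability $1-o(1)$, every depth $i$ has frequency $(1\pm o(1))\,\pi(i)$ in every pool. On this event, $\tilde\mu'$ has mass $M+\delta+o(1)$. Moreover, every POI $v$ of depth $i$ satisfies
$$\tilde\mu^*(p\text{ visits }v)=(1\pm o(1))\,\frac{c_i/K_0}{g\,\pi(i)}=(1\pm o(1))\,\frac{c_i}{u_iL}.\tag{7}$$
There are also $(1\pm o(1))L$ POIs of depth $R+1$, and each target trip visits exactly one of them. So some feasible set reaches $\tilde\mu$-mass at least $1-o(1)$.

On the other hand, consider any $v\in A$. If $D(v)=i<R$, then $c_i/u_i\le K_i/u_i$. If $D(v)\ge R$, then given $D\wedge R$, the expectation of $c_{D(v)}/u_{D(v)}$ is $1/(u_R+1)\le K_R/u_R$.

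Sum (7) over the at most $L$ POIs of $A$, and count all decoy trips as reached. The exceptional events contribute $o(1)$, because $F(A)\le\mathrm{OPT}$ always holds. We obtain
$$\mathbb E\Big[\frac{F(A)}{\mathrm{OPT}}\Big]\le M+\delta+\max_{0\le i\le R}\frac{K_i}{u_i}+o(1).$$
The same bound holds for the actual run, up to $o(1)$. By averaging over the coins and the depths, it holds for some fixed assignment $D$. Letting $\delta\to0$ completes the proof. □

### A.3 Proof of Lemma 7.1

An exchangeable measure on $\{\bot,0,1\}^\ell$ is determined by the law of $(t,b)$, where $t$ counts the entries other than $\bot$ and $b$ counts the ones. Given $(t,b)$, the probability of any pattern on $r$ coordinates is a polynomial $P(t,b)$ of total degree at most $r$. Redrawing replaces it by $\bar P(t)=\mathbb E\,P(t,\mathrm{Bin}(t,\beta))$, which is a polynomial in $t$ of degree at most $r$.

Let $\mathcal Q$ be the vector space of all $P-\bar P$ with $\deg P\le r$. We need a measure $\eta$ of mass $m$ on the integer points $0\le b\le t\le\ell$ such that
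$$\int Q\,d\eta=-\int Q\,d\bar\nu\qquad\text{for all }Q\in\mathcal Q .$$
By the separating hyperplane theorem, such a measure exists if every $Q\in\mathcal Q$ satisfies
$$-\int Q\,d\bar\nu\le m\,Q_{\max},\tag{8}$$
where $Q_{\max}$ is the maximum of $Q$ over these points.

Fix $Q\in\mathcal Q$. Let $X_t=Q(t,\mathrm{Bin}(t,\beta))$ and $W(t)=\mathbb E\,X_t^2$. Each $X_t$ has mean zero, so $Q_{\max}\ge\frac12\mathbb E|X_t|\ge0$. The function $W$ is a polynomial of degree at most $2r$. Since $X_0$ is a constant with mean zero, $W(0)=0$.

**Step 1: $W$ is bounded at the integers.** The variable $X_t$ has degree at most $r$ in $t$ independent bits. Hypercontractivity gives $\mathbb EX_t^4\le(9/\beta_*)^rW(t)^2$. Hölder's inequality gives $W(t)^3\le(\mathbb E|X_t|)^2\,\mathbb EX_t^4$. Therefore
$$W(t)\le W_0:=4(9/\beta_*)^rQ_{\max}^2\qquad(t=0,1,\dots,\ell).$$

**Step 2: $W$ is small at $\ell'$.** Let $\Gamma=\max_{[0,\ell]}|W|$. Markov's inequality gives $|W'|\le8r^2\Gamma/\ell$ on this interval. Every point is within $1/2$ of an integer, so $\Gamma\le W_0+4r^2\Gamma/\ell$. Since $\ell\ge8r^2$, we get $\Gamma\le2W_0$. Using $W(0)=0$,
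$$W(\ell')\le16r^2\,\frac{\ell'}{\ell}\,W_0 .$$

**Step 3: $Q$ is small on the support of $\bar\nu$.** Expand $X_{\ell'}$ in the orthonormal product basis for $\ell'$ Bernoulli$(\beta)$ bits. A basis function of degree $j$ has square at most $\beta_*^{-j}$. By Cauchy–Schwarz, for every integer $0\le b\le\ell'$,
$$\begin{aligned}
Q(\ell',b)^2&\le W(\ell')\sum_{j\le r}\binom{\ell'}{j}\beta_*^{-j}\le W(\ell')\Big(\frac{2\ell'}{\beta_*}\Big)^r\\
&\le64r^2\,\frac{\ell'}{\ell}\Big(\frac{18\ell'}{\beta_*^2}\Big)^rQ_{\max}^2\le\frac{m^2}{4}\,Q_{\max}^2 .
\end{aligned}$$
The measure $\bar\nu$ is supported on $t=\ell'$ and has mass at most $2$. This proves (8). □
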